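# Approximate KKT Conditions for Finite-Dimensional Lipschitz Programs by a Single Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a feasible program on a closed subset of $R^n$ with locally Lipschitz data, finitely many inequality constraints and an objective that is bounded below. A theorem of Huang and Yang states that, with no constraint qualification, some almost regular $\epsilon$-solution satisfies the KKT conditions up to precision $\epsilon$. We prove it by minimizing one explicit function and squaring one inequality between real numbers. No variational principle, chain rule or nonlinear Lagrangian is needed. The lower bound on the objective can then be relaxed to finiteness of the optimal value.

**Key words:** Nonlinear programming, Approximate solution, KKT condition, Quadratic penalty

## 1. Introduction

A constrained program may have no optimal solution, and an optimal solution may have no Lagrange multipliers. For Lipschitz programs with a finite optimal value, both difficulties disappear once a small error is allowed in feasibility, optimality and stationarity. Penalty functions are the usual means of showing this.

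Huang and Yang [6] studied approximate solutions through nonlinear Lagrangians. Their development ends with an approximate KKT condition [6, Proposition 4.5], which we take as their main theorem. Its proof applies Ekeland's principle [3] to a nonlinear Lagrangian and transfers the resulting point to the constrained problem through four auxiliary propositions. It then computes a subdifferential by the chain rule and normalizes the multipliers. The shortest argument known to us is the one we recall from Loridan [7], whose text we have not rechecked. It uses a quadratic penalty, again with Ekeland's principle and the chain rule. Quadratic penalties also underlie McShane's proof of the multiplier rule [8] and its descendants (see [1,4], and [9] for Lipschitz data). Those arguments start from an exact local solution and follow a sequence of penalized problems.

Here we prove the theorem from one penalized problem, with an explicit parameter, whose minimum is attained. An algebraic inequality shows that the minimizer is locally an $\epsilon$-quasi minimizer of the *classical* Lagrangian. Nonsmooth analysis enters only in the last line, to translate this fact into subdifferentials.

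The devices themselves are known. Multipliers proportional to the constraint violations come from the quadratic penalty method [7,8]. Replacing Ekeland's principle in $R^n$ by a coercive norm term is due to Hiriart-Urruty [5]. The algebraic inequality is the scalar case of a standard upper estimate for a squared distance (see, e.g., the proof of [4, Lemma 1]). Our contribution is to combine them into a direct proof.

Section 2 fixes the notation. Section 3 contains the main theorem and its whole proof. Section 4, which is independent of Section 3, briefly derives the results of [6] on approximate roots and on general nonlinear Lagrangians. Section 5 sums up.

## 2. Preliminaries

We study the program

$$
\text{(P)}\qquad \inf f(x)\quad\text{s.t.}\quad x\in X,\quad g_j(x)\le 0,\quad j=1,\dots,m,
$$

where $X\subseteq R^n$ is closed and $f,g_j$ are real valued and lower semicontinuous on $X$. Write $M_P$ for its optimal value, and put

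$$
X(\epsilon)=\{x\in X: g_j(x)\le\epsilon,\ j=1,\dots,m\},\qquad X_0=X(0).
$$

Unless stated otherwise, we keep the standing assumptions of [6]:

$$
X_0\ne\emptyset,\qquad \inf_{x\in X}f(x)>0 .
$$

An objective that is bounded below on $X$ meets the second assumption after a constant is added. The norm is Euclidean, $B$ is the closed unit ball, and $t^+=\max\{t,0\}$. "Locally Lipschitz" means defined and Lipschitz on a neighborhood of each point of $X$.

**DEFINITION 2.1** [7]. *Let $\epsilon>0$. A point $y\in X(\epsilon)$ with $f(y)\le M_P+\epsilon$ is an almost $\epsilon$-solution of (P). It is an almost regular $\epsilon$-solution if, in addition,*

$$
f(y)\le f(x)+\epsilon\|x-y\|,\quad\forall x\in X_0 .
$$

*The word "almost" is dropped when $y\in X_0$.*

Let $\partial$ and $N_X^C$ denote the Clarke subdifferential and the Clarke normal cone. The subdifferential of $\|\cdot-y\|$ at $y$ is $B$. The only other fact we need about them is Fermat's rule for a sum, which is also used in [6].

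**PROPOSITION 2.1** [2, Propositions 2.3.1 and 2.3.3, Corollary to Proposition 2.4.3]. *Let $h_1,\dots,h_k$ be Lipschitz near $y\in X$ and let $\lambda_1,\dots,\lambda_k\ge0$. If $y$ is a local minimizer of $\sum_i\lambda_ih_i$ on $X$, then $0\in\sum_i\lambda_i\partial h_i(y)+N_X^C(y)$.*

## 3. Approximate Solutions and the Classical Lagrangian

The following is the main theorem, [6, Proposition 4.5].

**PROPOSITION 3.1** *Let $f,g_1,\dots,g_m$ be locally Lipschitz and let $\epsilon>0$. Then (P) has an almost regular $\epsilon$-solution $y$, with multipliers $\mu_1,\dots,\mu_m\ge0$, such that*

(i) *$\mu_j=0$ if $g_j(y)\le0$;*

(ii) *$\mu_j>0$ if $j\in J=\{j:0<g_j(y)\le\epsilon\}$;*

(iii) $0\in\partial f(y)+\sum_{j\in J}\mu_j\partial g_j(y)+\epsilon B+N_X^C(y)$.

*Proof.* Take $z\in X_0$ with $f(z)\le M_P+\epsilon$, fix $c\ge f(z)/\epsilon^2$, and put

$$
\Phi(x)=f(x)+c\sum_{j=1}^m g_j^+(x)^2 .
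$$

Then $\Phi\ge f>0$ on $X$ and $\Phi=f$ on $X_0$. The continuous function $\Phi+\frac\epsilon2\|\cdot-z\|$ has bounded sublevel sets in the closed set $X$, so it attains its minimum over $X$ at some $y$. Comparing $y$ with $z$, and then with an arbitrary $x$ by the triangle inequality, gives

$$
\Phi(y)\le f(z), \tag{3.1}
$$

$$
\Phi(y)\le\Phi(x)+\tfrac\epsilon2\|x-y\|,\quad\forall x\in X. \tag{3.2}
$$

By (3.1), $f(y)\le M_P+\epsilon$ and $g_j^+(y)^2\le f(z)/c\le\epsilon^2$. By (3.2), $f(y)\le f(x)+\epsilon\|x-y\|$ for $x\in X_0$. So $y$ is an almost regular $\epsilon$-solution.

The numbers $\mu_j=2c\,g_j^+(y)$ satisfy (i) and (ii). For $x\in X$, write $\Delta_j=g_j(x)-g_j(y)$. Since $g_j(x)\le g_j^+(y)+\Delta_j$, we have $g_j^+(x)\le|g_j^+(y)+\Delta_j|$. Squaring and multiplying by $c$ gives

$$
c\,g_j^+(x)^2\le c\,g_j^+(y)^2+\mu_j\Delta_j+c\Delta_j^2 .
$$

Insert this in (3.2). The Lipschitz property gives $c\sum_j\Delta_j^2=O(\|x-y\|^2)$, which is at most $\frac\epsilon2\|x-y\|$ for $x$ near $y$. Hence, for all $x\in X$ near $y$,

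$$
f(y)+\sum_{j=1}^m\mu_jg_j(y)\le f(x)+\sum_{j=1}^m\mu_jg_j(x)+\epsilon\|x-y\|. \tag{3.3}
$$

Thus $y$ is a local minimizer of the right-hand side on $X$, and Proposition 2.1 gives (iii). □

**REMARK 3.1** 1. The proof yields more than (iii), namely the derivative-free inequality (3.3). Everything up to (3.3) holds when $f$ is merely lower semicontinuous and the $g_j$ are locally Lipschitz. Finite dimension, which is also assumed in [6], is used to obtain $y$.

2. The coefficient of $f$ is 1 throughout, so the multipliers need no normalization. That step is delicate in [6]. There the inclusion is divided by $(f/L)^{r-1}$, where $L=[f^r+\sum_jd_j^r(g_j^+)^r]^{1/r}$ and $r>1$, and this factor is asserted to be at least 1. In fact it is less than 1 whenever a constraint is violated, so the division enlarges the ball $\epsilon B$. The step can be repaired by starting from a smaller tolerance, since $f/L\ge(\inf_Xf)/(M_P+\epsilon)$ at the point concerned. In the proof above it does not arise.

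The positivity of $f$ is presented in [6] as a normalization, obtained by passing to $1+e^f$. This substitution preserves exact solutions but not $\epsilon$-solutions. We therefore record how far the assumption can be removed.

**PROPOSITION 3.2** *Proposition 3.1 remains true if the assumption $\inf_Xf>0$ is replaced by $M_P>-\infty$.*

*Proof.* Add a constant to $f$ so that $M_P=2$. Apply the construction above to $\tilde f=\max\{f,1\}$, which equals $f$ on $X_0$. Keep $z$ fixed and write $y_c$ for the minimizer. Comparison with $z$ gives

$$
\tfrac\epsilon2\|y_c-z\|+c\sum_{j=1}^m g_j^+(y_c)^2\le f(z).
$$

So, along some sequence $c\to\infty$, the points $y_c$ converge to a point of $X_0$, where $f\ge2$. Hence $f(y_c)>1$ for some $c$. Then $\tilde f=f$ near $y_c$ as well as on $X_0$, and all the conclusions for $\tilde f$ hold for $f$. □

**REMARK 3.2** The condition $M_P>-\infty$ is necessary, since otherwise no almost $\epsilon$-solution exists.

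## 4. Approximate Roots and Nonlinear Lagrangians

For completeness we derive the other principal results of [6]. In this section the data need only be lower semicontinuous. Put $g=\max_jg_j$, $X_1=\{x\in X:g(x)<0\}$, $\beta(t)=\inf_{X(t)}f$ and

$$
\phi_\epsilon(\theta)=\inf_{x\in X}\max\{f(x)-\theta+\epsilon,\ g(x)\},\qquad\epsilon\ge0,\ \theta\in R .
$$

By the definition of an infimum,

$$
\phi_\epsilon(\theta)<t\iff\exists x\in X:\ f(x)<\theta-\epsilon+t\ \text{ and }\ g(x)<t. \tag{4.1}
$$

Propositions 3.3–3.5 of [6] all follow by choosing $t$ in (4.1).

**PROPOSITION 4.1** *Let $\epsilon\ge0$.*

(i) *If $M_P\le\theta\le M_P+\epsilon$, then $0\le\phi_\epsilon(\theta)\le\epsilon$. In particular, $\phi_0(M_P)=0$.*

(ii) *If $\beta(t)\to M_P$ as $t\downarrow0$, then $M_P$ is the smallest root of $\phi_0$.*

(iii) *Let $0\le\phi_\epsilon(\theta)\le\epsilon$. Then for each $\epsilon'>\epsilon$ some $x\in X(\epsilon')$ satisfies $f(x)\le\theta+\epsilon'-\epsilon$. Moreover, $\theta\le M_P+\epsilon$ under either of these conditions:*

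- *$(C_1)$ if $f+\epsilon<\theta$ at some point of $X_0$, then the same holds at some point of $X_1$;*
- *$(C_2)$ $\inf_{X_1}f=M_P$.*

*Proof.* (i) The right side of (4.1) fails for $t=0$, because $f\ge M_P\ge\theta-\epsilon$ on $X_1$. For every $t>\epsilon$ it holds at some feasible point, because $\theta-\epsilon+t>M_P$.

(ii) If $\theta<M_P$, choose $t>0$ with $\beta(t)\ge\theta+t$. Then (4.1) gives $\phi_0(\theta)\ge t>0$.

(iii) The choice $t=\epsilon'$ gives the first claim. The choice $t=0$ gives $f\ge\theta-\epsilon$ on $X_1$, and either condition turns this into $M_P\ge\theta-\epsilon$. □

Next let $p:R^{m+1}\to R$ be nondecreasing in each variable. Suppose that there are $a_1,\dots,a_m>0$ such that, whenever $u_0\ge0$,

$$
p(u_0,\dots,u_m)\ge\max\{u_0,a_1u_1,\dots,a_mu_m\},\qquad p(u_0,0,\dots,0)=u_0 .
$$

For $d\in R_+^m$, put $L(x,d)=p(f(x),d_1g_1(x),\dots,d_mg_m(x))$, and let $(Q_d)$ be the problem of minimizing $L(\cdot,d)$ over $X$. The next statement combines Propositions 4.3 and 4.4 of [6], and its proof is a condensed form of theirs.

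**PROPOSITION 4.2** *Let $\epsilon>0$ and $d_j\ge(M_P+\epsilon)/(a_j\epsilon)$ for all $j$. Then each $\epsilon$-solution of $(Q_d)$ is an almost $\epsilon$-solution of (P), and each regular $\epsilon$-solution of $(Q_d)$ is an almost regular $\epsilon$-solution of (P).*

*Proof.* Monotonicity gives $L(\cdot,d)\le f$ on $X_0$. So an $\epsilon$-solution $y$ of $(Q_d)$ satisfies, for each $j$,

$$
\max\{f(y),a_jd_jg_j(y)\}\le L(y,d)\le M_P+\epsilon\le a_jd_j\epsilon ,
$$

which is the first claim. If $y$ is regular, then also $f(y)\le L(y,d)\le f(x)+\epsilon\|x-y\|$ for all $x\in X_0$. □

## 5. Conclusions

For a feasible, locally Lipschitz program on a closed subset of $R^n$ whose objective is bounded below, one minimization supplies both an almost regular $\epsilon$-solution and its multipliers. The approximate KKT theorem of Huang and Yang then follows from an expanded square and Fermat's rule for a sum. A truncation of the objective extends it to the case where only the optimal value is assumed finite.
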